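# Socially Fair $k$-Means versus Reweighting: The Price in Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed partition of the data, the socially fair $k$-means centers are the ordinary centers of a suitable reweighting of the $m$ groups. When the partition is free, the best reweighting gives only a lower bound on the fair cost. This bound is also the cost of the fairest lottery over $k$-clusterings. We determine how many centers a single clustering needs, in the worst case, to attain it. For two groups the answer is $(3/2+o(1))k$. For many groups it is
$$(1+o(1))\left(k\sqrt{\pi\ln m}+m\right),$$
uniformly in $k\ge2$. The upper bound comes from an efficient algorithm that replaces any lottery by one clustering in which no group pays more than its expected cost. The lower bound holds in Euclidean space, with no restriction on where centers are placed.

## 1 Introduction

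A clustering with low average cost can still serve one part of a population badly. Socially fair $k$-means, introduced by Ghadiri, Samadi and Vempala [5] and independently by Abbasi, Bhaskara and Venkatasubramanian [1], therefore minimizes the largest average cost among $m$ given groups.

The Fair-Lloyd algorithm of [5] rests on a structural fact. Once the partition is fixed, the fair centers are weighted means, with one weight per group. The algorithm searches for these weights, and a min/max inequality certifies the result [5, Theorems 2 and 3]. For a fixed partition, then, fairness and reweighting are the same problem.

This fails when the partition can change. Take $m$ pairs of points, far from one another, with the points of each pair at distance $2$. Let each pair be a group, and let $k=2m-1$. Some pair must share a center, so the fair cost is $1$. Yet every reweighting has a clustering of cost at most $1/m$, obtained by letting the lightest pair share.

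In this example one extra center removes the gap. Fair PCA behaves similarly in general: the value of its convex relaxation is attained with a number of extra dimensions that depends only on $m$ [13, 14]. This suggests a question.

> *How many centers does a socially fair clustering need in order to meet the bound that reweighting gives for $k$ centers?*

### 1.1 Our results

Let $N(k,m)$ be this number in the worst case. Carathéodory's theorem gives $N(k,m)\le mk$, and the analogy with PCA suggests $k$ plus a function of $m$. We show that the overhead is multiplicative, but grows very slowly with $m$.

For two groups, $N(k,2)=(3/2+o(1))k$ (Theorem 1). Our main result (Theorem 3) is that for all $k\ge2$ and $m\ge3$,
$$N(k,m)=k\sqrt{\pi\ln m}+m+O\!\left(k\ln\ln m+\frac{m}{\ln m}\right).$$

The upper bound is a rounding theorem (Theorem 2). Given any distribution over sets of $k$ centers, it finds one set of the above size that gives every group at most its expected cost. There is no loss in cost, and the size does not depend on the number of points, the dimension or the spread.

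Finally, suppose a factor $1+\varepsilon$ in cost is allowed and $k\ge m$. Then $\Theta(k\min\{\ln(1/\varepsilon),\sqrt{\ln m}\})$ centers are necessary and sufficient (Theorem 4).

### 1.2 Reweighting and Lotteries: Objective and Algorithm

The groups $A_1,\dots,A_m$ are nonempty finite multisets in a Euclidean space. For a nonempty finite set $C$ of centers, let
$$D(p,C)=\min_{c\in C}\|p-c\|^2,\qquad f_j(C)=\frac1{|A_j|}\sum_{p\in A_j}D(p,C).$$
The fair optimum and the *reweighting bound* are
$$\mathrm{OPT}_k=\min_{|C|\le k}\max_j f_j(C),\qquad W_k=\max_{\gamma}\min_{|C|\le k}\sum_j\gamma_jf_j(C),$$
where $\gamma$ ranges over probability vectors. Clearly $W_k\le \mathrm{OPT}_k$. Uniform weights give $\mathrm{OPT}_k\le mW_k$, which is the argument behind the approximation guarantee in [5].

**Definition 1.** $N_\varepsilon(k,m)$ is the least $N$ such that $\mathrm{OPT}_N\le(1+\varepsilon)W_k$ for every instance with at most $m$ groups, in every dimension. We write $N(k,m)=N_0(k,m)$.

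One group of $k$ distinct points shows that $N_\varepsilon(k,m)\ge k$. Convexity gives $N(1,m)=1$.

A *$k$-lottery* is a random set $\mathbf C$ of at most $k$ centers that takes finitely many values. A set $S$ *$\varepsilon$-matches* it if $f_j(S)\le(1+\varepsilon)\,\mathbb E f_j(\mathbf C)$ for all $j$. When $\varepsilon=0$ we say that $S$ *matches* it.

**Fact 1.** $W_k$ is the minimum of $\max_j\mathbb E f_j(\mathbf C)$ over $k$-lotteries. The minimum is attained by a lottery with at most $m$ values.

*Proof.* We may restrict centers to the convex hull of the data. The set $P\subset\mathbb R^m$ of cost vectors is then compact, and the first claim is the minimax theorem for $\operatorname{conv}P$ and the simplex. A minimizer is not interior to $\operatorname{conv}P$. Carathéodory's theorem in a supporting hyperplane writes it as a combination of at most $m$ points of $P$. ∎

So the task is to match a lottery with few centers. Algorithm 1 outlines our method, and Section 3 gives the details.

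> **Algorithm 1: Thin-and-Repair**
>
> **Input:** groups $A_1,\dots,A_m$ and a $k$-lottery.
> 1. Draw independent sets $C_1,\dots,C_L$ from the lottery. Redraw until condition (4) holds.
> 2. Keep each center of $C_t$ independently with probability $1-e^{-z_t}$, for the rates $z_t$ in (2).
> 3. Add $8k$ centers, each chosen uniformly from a fresh draw.
> 4. For each group, add the repair centers of Lemmas 3 and 5.

Here is why a square root appears. Suppose the lottery serves some group well except with probability $e^{-u}$. Among $m$ such groups, one may be unlucky in each of the first $r=(\ln m)/u$ draws. The later draws must then leave only an $e^{-u}$ fraction of this group unserved, so their rates must sum to $u=(\ln m)/r$. This suggests $z_t\approx(\ln m)/t^2$, and
$$\int_0^\infty\bigl(1-e^{-(\ln m)/t^2}\bigr)\,dt=\sqrt{\pi\ln m}.$$

### 1.3 Related Work

**Socially fair clustering.** Makarychev and Vakilian [12] gave an $O(\log m/\log\log m)$-approximation with $k$ centers. Constant factors are possible with $k/(1-\varepsilon)$ centers for fixed $\varepsilon$ [1, 12], and with $k+m$ centers [6]. These results concern efficient approximation of $\mathrm{OPT}_k$. We ask for the smaller value $W_k$ with no loss, and our lower bounds hold regardless of running time. For fair PCA, $m-1$ extra dimensions suffice [13], and even $O(\sqrt m)$ [14].

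**Replacing a lottery by one solution.** The closest earlier work is by Harris, Li, Pensyl, Srinivasan and Trinh [7], who introduced the *determinization* of $k$-lotteries for individual clients in a metric space. For example, they give every client at most three times its expected distance using $3k$ centers.

For a loss of $1+\varepsilon$, the standard method takes the union of $O(\varepsilon^{-1}\log m)$ draws, which works by Markov's inequality. Chen, Lucier, Singer and Syrgkanis [3] compute lotteries from a reweighting oracle, and for submodular objectives they also take a union of logarithmically many solutions. Krause, McMahan, Guestrin and Gupta [9] match the deterministic optimum of robust submodular maximization exactly, with a logarithmic overhead that depends on the function values. For clustering costs, Theorem 2 replaces the factor $\log m$ by the optimal $\sqrt{\pi\ln m}$ and removes the loss, using about $m$ further centers that are also necessary. We know of no earlier bound on $N(k,m)$ better than $mk$.

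**Techniques.** One of our repair steps is a weighted form of the deletion method of Rödl and Ruciński; see [8]. The linear program for two groups is in the spirit of bi-point rounding [10], and Section 3.4 uses the filtering of Lin and Vitter [11]. Encoding coverage problems by $0/1$ vectors is familiar from hardness results for $k$-means [2, 4].

## 2 Two Groups

We begin with two lemmas that underlie all our lower bounds, and then settle the case $m=2$.

### 2.1 Structure of Hard Instances

The first lemma lets us work with lotteries whose expected costs differ between groups.

**Lemma 1.** Consider at most $m$ groups and a $k$-lottery that always contains the origin. Suppose the numbers $\tau_j=\mathbb Ef_j(\mathbf C)$ are positive rationals. If every set that $\varepsilon$-matches the lottery has at least $N$ points, then $N_\varepsilon(k,m)\ge N$.

*Proof.* Let $\tau=\min_j\tau_j$. Replicate the points of $A_j$ equally and add copies of the origin, so that the original points form a fraction $\tau/\tau_j$ of the new group. Every new group has expected cost $\tau$, so the new instance has $W_k\le\tau$. A set $S$ with fair cost at most $(1+\varepsilon)W_k$ on the new instance satisfies $(\tau/\tau_j)f_j(S)\le(1+\varepsilon)\tau$ for all $j$. Hence it $\varepsilon$-matches the lottery on the original instance. ∎

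**Definition 2.** Let $M\ge2$ and $n\ge1$, and let $e_{t,i}$ ($t\in[M]$, $i\in[n]$) be orthonormal vectors. For nonempty $T\subseteq[M]$, let
$$P_T=\Bigl\{\sum_{t\in T}e_{t,i_t}\ :\ i_t\in[n]\text{ for each }t\in T\Bigr\}.$$
The *loss* of a set $S$ on $P_T$ is the average of $D(p,S)$ over $p\in P_T$, minus $|T|-1$. The *coordinate lottery* picks $t\in[M]$ uniformly and opens the $n+1$ centers $0,e_{t,1},\dots,e_{t,n}$.

These centers have loss $0$ on $P_T$ if $t\in T$, and loss $1$ otherwise. So the lottery has expected loss $1-|T|/M$.

If we open the origin and a fraction $y_t$ of the vectors $e_{t,1},\dots,e_{t,n}$ for each $t$, the loss is $\prod_{t\in T}(1-y_t)$. The next lemma shows that arbitrary centers can do little better.

**Lemma 2.** Let $S$ be a set of centers, of which $\nu\le Mn$ have norm at most $2\sqrt M$. There are $y_1,\dots,y_M\in[0,1]$ with $\sum_ty_t\le\nu/n$ such that, for every nonempty $T$, the loss of $S$ on $P_T$ is at least
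$$\prod_{t\in T}(1-y_t)-18M^4n^{-1/5}.$$

*Proof.* For $p\in P_T$, define the gain
$$g(p,s)=\|p\|^2-\|p-s\|^2=2\langle p,s\rangle-\|s\|^2.$$
The loss is $1-\mathbb E_p\max_{s\in S}g(p,s)$, for $p$ uniform in $P_T$. Gains are at most $M$. Call $s$ *short* if $\|s\|\le2\sqrt M$. All other centers have negative gain.

Write $s_{t,i}=\langle s,e_{t,i}\rangle$. Let $y_{t,i}\in[0,1]$ be the maximum of $0$ and the numbers $2s_{t,i}-\|s\|^2$ over short $s\in S$. Put $y_t=\frac1n\sum_iy_{t,i}$. Suppose that for a given $s$ exactly $q$ of the numbers $2s_{t,i}-\|s\|^2$ are positive. By Cauchy–Schwarz their sum is at most $2\sqrt q\,\|s\|-q\|s\|^2\le1$. Hence $\sum_ty_t\le\nu/n$.

Let $\beta=n^{-1/5}$. A short center has at most $4M/\beta^2$ coordinates $s_{t,i}$ above $\beta$. Call $p$ *bad* if it has a $1$ in two such coordinates of the same short center. Two given coordinates of $p$ both equal $1$ with probability at most $n^{-2}$, so
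$$\Pr[p\text{ is bad}]\le Mn\,(4M/\beta^2)^2\,n^{-2}=16M^3\beta.$$
If $p=\sum_{t\in T}e_{t,i_t}$ is not bad and $s$ is short, then all terms of $\langle p,s\rangle=\sum_{t\in T}s_{t,i_t}$ except the largest are at most $\beta$. So for such $p$, every center has gain at most $\max_{t\in T}y_{t,i_t}+2M\beta$. The loss is therefore at least
$$\mathbb E_p\Bigl[1-\max_{t\in T}y_{t,i_t}\Bigr]-2M\beta-16M^4\beta\ \ge\ \mathbb E_p\prod_{t\in T}(1-y_{t,i_t})-18M^4\beta.$$
The indices $i_t$ are independent, which gives the claim. ∎

### 2.2 The Price for Two Groups

**Theorem 1.** $\ \frac32k-O(k^{9/10})\le N(k,2)\le\lceil\frac32k\rceil+1$.

*Proof.* By Fact 1, for the upper bound it suffices to match a lottery that equals $C$ with probability $1-\lambda$ and $C'$ with probability $\lambda\le1/2$. Assign each point to a nearest center of $C'$. For $c\in C'$, let
$$g_j(c)=\frac1{|A_j|}\sum_{p\in A_j\text{ assigned to }c}\max\{0,\,D(p,C)-\|p-c\|^2\}.$$
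Then $\sum_cg_j(c)\ge f_j(C)-f_j(C')$. Also, $f_j(C\cup Q)\le f_j(C)-\sum_{c\in Q}g_j(c)$ for every $Q\subseteq C'$.

Minimize $\sum_cx_c$ over $x\in[0,1]^{C'}$, subject to $\sum_cg_j(c)x_c\ge\lambda\sum_cg_j(c)$ for $j=1,2$. The constant vector $\lambda$ is feasible, so the value is at most $k/2$. An optimal vertex has at most two fractional coordinates, so its support $Q$ has $|Q|<k/2+2$. Moreover,
$$f_j(C\cup Q)\le(1-\lambda)f_j(C)+\lambda f_j(C'),$$
as required.

For the lower bound, let $k$ be large. Take $M=2$, $n=k-1$ and $\omega=1/\lceil n^{1/10}\rceil$. For $t=1,2$, form group $t$ from copies of $P_{\{t\}}$ and $P_{\{1,2\}}$, with a fraction $\omega$ of its points from the former. The coordinate lottery gives each group expected loss $\omega/2$.

Suppose $S$ matches this lottery and $|S|\le2n$. Lemma 2 gives
$$\omega(1-y_t)+(1-\omega)(1-y_1)(1-y_2)\le\omega/2+O(\omega^2),\qquad t=1,2.$$
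So both numbers $1-y_t$ are at most $1/2+O(\omega)$, and their product is $O(\omega)$. Either both are at most $1/4$, or the smaller is $O(\omega)$. In both cases $y_1+y_2\ge3/2-O(\omega)$. Hence $|S|\ge\frac32k-O(k^{9/10})$, and Lemma 1 applies. ∎

## 3 Generalization to $m>2$ Groups

### 3.1 From Distances to Balls

Fix a $k$-lottery $\mathbf C$, and let $V$ be the union of its values. Our upper bounds use only centers in $V$.

For a data point $p$, let $D_0<\dots<D_q$ be its distinct squared distances to the points of $V$. Call the sets $B_i=\{c\in V:\|p-c\|^2\le D_i\}$ *balls*. For nonempty $S\subseteq V$,
$$D(p,S)=D_0+\sum_{i<q}(D_{i+1}-D_i)\,\mathbf 1[S\cap B_i=\emptyset].$$
Let $\eta(B)=\Pr[\mathbf C\cap B=\emptyset]$. Averaging over $A_j$ gives weights $w_j(B)\ge0$ such that
$$f_j(S)=f_j(V)+\sum_{B:\,B\cap S=\emptyset}w_j(B),\qquad \mathbb Ef_j(\mathbf C)=f_j(V)+\sum_Bw_j(B)\eta(B).\tag{1}$$

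Call a ball *rare* if $\eta(B)\ge3/4$, and *common* if $0<\eta(B)<3/4$. We treat the two classes separately. Rare balls are handled by the next lemma with $h=1-\eta$.

**Lemma 3.** Let $\mathcal B$ be a family of balls, and let $0\le h(B)\le\min\{1/4,\,1-\eta(B)\}$ for $B\in\mathcal B$. There is a random set $S\subseteq V$ with $\mathbb E|S|\le8k+m$ that always satisfies
$$\sum_{B\in\mathcal B:\,B\cap S\ne\emptyset}w_j(B)\ \ge\ \sum_{B\in\mathcal B}w_j(B)h(B)\qquad\text{for all }j.$$

*Proof.* Sample $8k$ centers independently, each uniformly from a fresh draw of $\mathbf C$. A sample lies in $B$ with probability at least $h(B)/k$. Let $R_i$ be the set of the first $i$ samples. We show that each group can then be repaired with at most one center in expectation.

Fix $j$. Write $g(S)$ for the left side of the inequality and $G$ for the right side, and assume $G>0$. Starting from the empty set, repeatedly add the center that increases $g$ the most. Let $q$ be the number of steps until $g\ge G$. If $g(R_{8k})<G$, we repair group $j$ by adding these $q$ centers. Since $qe^{-(q-1)}\le1$, it suffices to prove
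$$\Pr[g(R_{8k})<G]\le e^{-(q-1)}.$$

Assume $q\ge2$, and let $Q$ consist of the first $q-1$ greedy centers. Then $g(Q)<G$. Since $g$ is submodular, adding a center to any superset of $Q$ increases $g$ by at most $G/(q-1)$. Put
$$X_i=g(Q\cup R_i)-g(Q)\le g(R_i),\qquad \theta=(q-1)/G.$$

Suppose $X_i<G$. The balls met by $Q\cup R_i$ have weight less than $2G$. As $h\le1/4$, they account for at most half of the sum that defines $G$. So the conditional expectation of $X_{i+1}-X_i$ is at least $G/(2k)$. We have $\theta(X_{i+1}-X_i)\in[0,1]$, and $e^{-x}\le1-x/2$ on this interval. Therefore
$$\mathbb E\bigl[e^{-\theta X_{i+1}}\mathbf 1[X_{i+1}<G]\bigr]\le e^{-(q-1)/(4k)}\,\mathbb E\bigl[e^{-\theta X_i}\mathbf 1[X_i<G]\bigr].$$
After $8k$ steps this gives $\Pr[X_{8k}<G]\le e^{\theta G}e^{-2(q-1)}=e^{-(q-1)}$. ∎

### 3.2 Thinning and Repair

We turn to the common balls. Let
$$K=2+\ln^3m,\qquad \kappa=\ln(2K),\qquad a=\ln(4Km).$$
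The rates $z_1,\dots,z_L$ are
$$\infty,\ \ \infty,\ \ \frac a{1^2},\ \frac a{2^2},\ \dots,\ \frac a{\lceil4a\rceil^2},\ \ \text{followed by }\lceil16a(5\kappa+11)\rceil\text{ copies of }\frac1{16a}.\tag{2}$$
Thus $L=O(\ln m\ln\ln m)$. Since $\int_0^\infty(1-e^{-a/v^2})\,dv=\sqrt{\pi a}$, we have
$$\sum_t(1-e^{-z_t})\le2+\sqrt{\pi a}+5\kappa+12=\sqrt{\pi\ln m}+O(\ln\ln m).\tag{3}$$

Let $C_1,\dots,C_L$ be independent draws of $\mathbf C$, and define
$$Y(B)=\prod_{t:\,C_t\cap B\neq\emptyset}e^{-z_t}.$$
Given the draws, $Y(B)$ bounds the probability that Step 2 of Algorithm 1 keeps no center in $B$. The same rates work for every value of $\eta(B)$.

**Lemma 4.** If $B$ is common and $\eta=\eta(B)$, then $\Pr[Y(B)>\eta/(2K)]\le\eta e^{-a}$.

*Proof.* Let $u=\ln(1/\eta)$, so that $u>\ln(4/3)>1/4$. Let $Z$ be the sum of $z_t$ over those $t\ge2$ for which $C_t$ meets $B$. The event in the lemma requires that $C_1$ misses $B$ and that $Z<u+\kappa$. These two events are independent, so it suffices to show that $\Pr[Z<u+\kappa]\le e^{-a}$.

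The function $\psi(s)=-\ln(\eta+(1-\eta)e^{-s})$ is increasing and concave, with $\psi(0)=0$. Hence $\psi(s)\ge\rho\min\{s,u\}$ on $[0,\infty]$, where
$$\rho=\frac{\psi(u)}u=1-\frac{\ln(2-e^{-u})}u.$$
Clearly $\rho\ge1-1/u$. Also $\rho$ increases with $u$, because $\ln(2-e^{-u})$ is concave and vanishes at $0$. So $\rho\ge1-\ln(5/4)/\ln(4/3)>1/5$.

Put $\theta=a/u$ and $x=u/\theta=u^2/a$. By independence,
$$-\ln\mathbb Ee^{-\theta Z}=\sum_{t\ge2}\psi(\theta z_t)\ge\rho\,\theta\sum_{t\ge2}\min\{z_t,x\}.$$
Regard $z_2=\infty$ as the term $i=0$ of the sequence $a/i^2$. We have
$$\sum_{i\ge0}\min\{a/i^2,x\}\ge\int_0^\infty\min\{a/v^2,x\}\,dv=2\sqrt{ax}=2u.$$
The terms with $i>\lceil4a\rceil$, which are absent from (2), contribute at most $1/4$. Since $x>1/(16a)$, the copies of $1/(16a)$ in (2) contribute at least $5\kappa+11$. Using both bounds on $\rho$, we get
$$-\ln\mathbb Ee^{-\theta Z}\ge\theta\bigl(2u\rho+(5\kappa+10)\rho\bigr)\ge\theta\bigl((2u-2)+(\kappa+2)\bigr)=\theta(2u+\kappa).$$
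By Markov's inequality, $\Pr[Z<u+\kappa]\le e^{\theta(u+\kappa)-\theta(2u+\kappa)}=e^{-a}$. ∎

Let $\sigma_j=\sum_{B\text{ common}}w_j(B)\eta(B)$. We claim that, with probability at least $1/2$,
$$\sum_{B\text{ common}}w_j(B)Y(B)\le\sigma_j/K\qquad\text{for all }j.\tag{4}$$
The balls with $Y(B)\le\eta(B)/(2K)$ contribute at most $\sigma_j/(2K)$. By Lemma 4 and $Y\le1$, the others contribute at most $\sigma_je^{-a}=\sigma_j/(4Km)$ in expectation. So their contribution exceeds $\sigma_j/(2K)$ with probability at most $1/(2m)$. A union bound over the groups proves the claim.

Condition (4) controls only the expected cost after thinning. That cost need not be concentrated, since a group may depend on a few centers. We use the factor $K$ to make repairs cheap.

**Lemma 5.** Fix draws that satisfy (4), and keep each pair $(t,c)$ with $c\in C_t$ independently with probability $1-e^{-z_t}$. For each $j$, one can add at most $L/(K-1)$ centers in expectation so that the common balls with no kept or added center have $w_j$-weight at most $\sigma_j$.

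*Proof.* Assume $\sigma_j>0$, as otherwise there is nothing to prove. For each common ball $B$, choose one pair $(t,c)$ with $c\in C_t\cap B$ for every $t$ where this is possible. Call these at most $L$ pairs the *witnesses* of $B$. Say that $B$ is *lost* if none of its witnesses is kept. This has probability exactly $Y(B)$.

We pick balls one at a time. A ball is *open* if it is lost and shares no witness with a ball picked earlier. While the open balls have weight more than $\sigma_j$, pick one with probability proportional to $w_j$, and add the centers of all its witnesses. When the process stops, every common ball with no kept or added center is open. So these balls have weight at most $\sigma_j$.

A sequence $B_1,\dots,B_q$ can be the first $q$ picks only if its witness sets are pairwise disjoint. In that case all the $B_i$ are lost with probability $\prod_iY(B_i)$. (A ball can repeat only if it has no witnesses, and then $Y=1$.) Given the kept pairs, the sequence is picked with probability at most $\prod_i\bigl(w_j(B_i)/\sigma_j\bigr)$. Summing over sequences and using (4), there are at least $q$ picks with probability at most $K^{-q}$. So the expected number of picks is at most $1/(K-1)$. ∎

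**Theorem 2.** Let $m\ge3$. For any instance with at most $m$ groups, every $k$-lottery is matched by a set $S\subseteq V$ with
$$|S|\le k\sqrt{\pi\ln m}+m+O\!\left(k\ln\ln m+\frac m{\ln m}\right).$$
If the lottery is listed explicitly, $S$ can be found with an expected polynomial number of operations.

*Proof.* Draw until (4) holds, and apply Lemma 5 to every group. Add the set that Lemma 3 gives for the rare balls, with $h=1-\eta$. Call the result $S$.

Balls with $\eta(B)=0$ meet $C_1$, which is kept entirely. Within each of the other two classes, the weight missed by $S$ is at most the sum of $w_j(B)\eta(B)$ over that class. By (1), $S$ matches the lottery. Its expected size is at most
$$E=k\sum_t(1-e^{-z_t})+\frac{mL}{K-1}+8k+m.$$
By (3) and $L/(K-1)=O(1/\ln m)$, this has the stated form.

There are at most $|V|$ balls per data point, so every step is efficient. By Markov's inequality, a run gives $|S|\le E+1$ with probability at least $1/(E+1)$. We repeat until this happens. ∎

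The proof used only the representation (1). It therefore also applies to $k$-median in any metric space and to weighted coverage objectives.

### 3.3 A Matching Lower Bound

We first show that rates proportional to $1/t^2$ are essentially the cheapest way to meet the tail conditions of Section 1.2.

**Lemma 6.** Let $\infty\ge z_1\ge\dots\ge z_M\ge0$, let $b>0$, and let $r_0$ be a positive integer. If $\sum_{t>r}z_t\ge b/r-3$ for every integer $r\ge r_0$, then
$$\sum_t(1-e^{-z_t})\ge\sqrt{\pi b}-r_0-3.$$

*Proof.* For $x>0$, let $q$ be the number of $t$ with $z_t>x$, and let $r=q+r_0$. Then
$$\sum_t\min\{z_t,x\}=qx+\sum_{t>q}z_t\ \ge\ rx+\frac br-r_0x-3\ \ge\ 2\sqrt{bx}-r_0x-3.$$
Multiply by $e^{-x}$ and integrate over $x>0$. The claim follows from the identities $\int_0^\infty\min\{z,x\}e^{-x}dx=1-e^{-z}$ and $\int_0^\infty2\sqrt x\,e^{-x}dx=\sqrt\pi$. ∎

Next we enforce all the tail conditions at once, using few groups.

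**Proposition 1.** Let $b\ge100$, and let $r_0$ be an integer with $1\le r_0\le b/3$. There are an integer $2\le M\le be^{b/r_0}$ and a family $\mathcal T$ of at most $be^b$ nonempty proper subsets of $[M]$ with the following property. Suppose $n\ge(2M)^{25}$ and $0\le\varepsilon\le M^{-2}$. If $S$ $\varepsilon$-matches the coordinate lottery on the groups $P_T$, $T\in\mathcal T$, then $S$ has at least
$$n\bigl(\sqrt{\pi b}-r_0-3\bigr)$$
points of norm at most $2\sqrt M$.

*Proof.* For each integer $r\in[r_0,b/3]$, let $M_r$ be the largest power of two that is at most $re^{b/r-1}$. Then $M_r>re^2/2>r$. Let $M=\max_rM_r$, so that $b/3<M\le be^{b/r_0}$.

For each $r$, divide $[M]$ into $M_r$ equal blocks. Put into $\mathcal T$ the complement of every union of $r$ blocks. This adds $\binom{M_r}r\le(eM_r/r)^r\le e^b$ sets. On each of the corresponding groups the lottery has expected loss $\eta_r=r/M_r$, and
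$$1/M\le\eta_r<2e^{1-b/r}.$$

Let $\nu$ be the number of points of $S$ with norm at most $2\sqrt M$. Since $M>b/3\ge\sqrt{\pi b}$, we may assume $\nu\le Mn$. Take $y_1,\dots,y_M$ from Lemma 2, and set $z_t=-\ln(1-y_t)$. The error term in that lemma is at most $18M^4/(2M)^5<1/M$.

Consider a set $T$ added for the value $r$. The lottery's expected cost on $P_T$ is at most $M$, so the loss of $S$ on $P_T$ is at most $\eta_r+\varepsilon M\le\eta_r+1/M$. Hence
$$\prod_{t\in T}(1-y_t)\le\eta_r+\frac2M\le3\eta_r<e^{3-b/r}.$$
That is, $\sum_{t\in T}z_t\ge b/r-3$.

The indices of the $r$ largest $z_t$ lie in some union of $r$ blocks. So the remaining $z_t$ sum to at least $b/r-3$. For $r>b/3$ the same statement is trivial. Lemma 6, applied after sorting, gives $\nu/n\ge\sum_ty_t\ge\sqrt{\pi b}-r_0-3$. ∎

This construction can be carried out with only $o(m)$ of the groups. Each remaining group can then force one more center.

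**Theorem 3.** For all $k\ge2$ and $m\ge3$, with an absolute implied constant,
$$N(k,m)=k\sqrt{\pi\ln m}+m+O\!\left(k\ln\ln m+\frac m{\ln m}\right).$$

*Proof.* The upper bound follows from Fact 1 and Theorem 2. For the lower bound we may assume that $m$ is large.

Suppose first that $k\ge\sqrt m$. Apply Proposition 1 with $b=\ln m-2\ln\ln m$ and $r_0=60$. Then $|\mathcal T|\le m/\ln m$ and $M\le m^{1/60}\ln m$. So $n=k-2$ satisfies $n\ge(2M)^{25}$.

Let $\ell=m-|\mathcal T|$ and $\Lambda=4\ell M$. Let $e_0$ be a unit vector orthogonal to all the $e_{t,i}$. Add $\ell$ groups, each consisting of one point $x_i=\Lambda^ie_0$, for $i\in[\ell]$. Extend the coordinate lottery by also opening a uniformly random $x_i$. This is a $k$-lottery, and the costs of the groups $P_T$ are unchanged.

Since the origin is always open, $x_i$ has expected cost at most $(1-1/\ell)\Lambda^{2i}$. A matching set $S$ therefore has a point $s_i$ within distance $(1-\frac1{2\ell})\Lambda^i$ of $x_i$. This gives
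$$\frac{\Lambda^i}{2\ell}\le\|s_i\|<2\Lambda^i.$$
These $\ell$ ranges are disjoint and lie above $2\sqrt M$. So the $s_i$ are distinct, and Proposition 1 counts none of them. All expected costs are positive rationals, so Lemma 1 gives
$$N(k,m)\ge\ell+(k-2)\bigl(\sqrt{\pi b}-63\bigr)\ge k\sqrt{\pi\ln m}+m-O\!\left(k+\frac m{\ln m}\right).$$

If $2\le k<\sqrt m$, use only the one-point groups, with $\ell=m$, $\Lambda=8m$ and the lottery $\{0,x_i\}$. The same argument gives $N(k,m)\ge m$. This suffices, because now $k\sqrt{\pi\ln m}=O(m/\ln m)$. ∎

### 3.4 Approximate Matching

The same tools show how many centers are saved by allowing a small loss.

**Theorem 4.** For $k\ge m\ge2$ and $0<\varepsilon\le1/2$,
$$N_\varepsilon(k,m)=\Theta\Bigl(k\min\bigl\{\ln(1/\varepsilon),\sqrt{\ln m}\bigr\}\Bigr).$$

*Proof.* Theorems 1 and 3 give the upper bound $O(k\sqrt{\ln m})$. We show that $O((k+m)\ln(1/\varepsilon))$ centers also suffice to $\varepsilon$-match any lottery.

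For a data point $p$, let $\varphi(p)=\mathbb ED(p,\mathbf C)$ and $F_p=\{c\in V:\|p-c\|^2\le2\varphi(p)\}$. The lottery meets $F_p$ with probability at least $1/2$. Scan the points in increasing order of $\varphi$, and select $F_p$ if it is disjoint from all sets selected before. At most $2k$ sets are selected. Let $S_0$ contain one center from each.

Every $F_p$ meets a selected set $F_{p'}$ with $\varphi(p')\le\varphi(p)$. The triangle inequality gives $D(p,S_0)\le18\varphi(p)$. By (1), the balls missed by $S_0$ have $w_j$-weight at most $18\,\mathbb Ef_j(\mathbf C)$.

Now apply Lemma 3, with $h=1/4$, to the balls with $\eta(B)<3/4$ that are still missed. Some outcome has at most $8k+m$ centers, and it removes at least a quarter of their weight for every group. After $\lceil4\ln(18/\varepsilon)\rceil$ such rounds, their remaining weight is at most $\varepsilon\,\mathbb Ef_j(\mathbf C)$. One more application of Lemma 3 handles the rare balls. By (1), the resulting set $\varepsilon$-matches the lottery.

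For the lower bound, let $\mu=\min\{\ln(1/\varepsilon),\sqrt{\ln m}\}$. Since $N_\varepsilon(k,m)\ge k$, we may assume that $\mu$ exceeds a large constant. Apply Proposition 1 with $r_0=\lfloor\mu/4\rfloor$, $b=r_0^2$ and $n=k-1$. There are at most $be^b\le m$ groups. Also
$$M\le r_0^2e^{r_0}\le e^{2r_0}\le e^{\mu/2}.$$
Hence $\varepsilon\le M^{-2}$ and $(2M)^{25}\le e^{O(\sqrt{\ln m})}\le m-1\le n$. Lemma 1 gives
$$N_\varepsilon(k,m)\ge(k-1)\bigl((\sqrt\pi-1)r_0-3\bigr)=\Omega(k\mu).\qquad∎$$

## 4 Discussion

Reweighting describes fair centers exactly for a fixed partition, and we have measured how far it is from describing fair clusterings. In terms of resource allocation, suppose a provider moves $k$ facilities between sites over time. About $k\sqrt{\pi\ln m}+m$ permanent facilities can give every group an average cost at least as good, and in the worst case asymptotically fewer cannot.

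Our algorithm rounds a given lottery. It does not find the best one, which is NP-hard already for one group. It can be applied to the best mixture of any list of clusterings, such as the outputs of Lloyd's algorithm under different group weights. That mixture is the solution of a linear program.

The hard instances have high dimension and many repeated points, and we have not determined the price in fixed dimension. We also leave open the exact coefficient of $k$ for each fixed $m\ge3$, and whether the term $k\ln\ln m$ in Theorem 3 can be replaced by $k$.
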